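# Economics of the Smallest Price Unit in a Mobile Data Trading Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data trading market (DTM) of Yu, Cheung, and Huang, prices have a smallest unit (the *tick*), tied orders share equally, and the operator keeps any gap between buying and selling prices. Their equilibrium has a single price, which is typically not a multiple of the tick. We study the pure equilibria of their complete-information trading game on the price grid. If the operation fee is at least one tick, every finite market with gains from trade on the grid has an equilibrium with trade. For every smaller fee, this can fail with five users. We then consider large random markets with a vanishing tick, in which order sizes have densities and are independent of values. In every equilibrium with trade, the fraction of volume traded across a one-tick gap follows an explicit law. With $I$ users, this fraction is asymptotically uniform on $[0,1]$ for ticks well between $(\log I)/I$ and $1/\sqrt I$. For ticks well below $1/(I\log I)$, its limiting mean exceeds one half.

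## 1 Introduction

### 1.1 Background and Motivation

A DTM lets subscribers sell unused quota to each other. Yu, Cheung, and Huang [1] model it as a first-price multi-unit double auction with an operation fee $\theta$ on each GB sold. They conclude that all traders quote one price, at which supply equals demand.

Their mechanism has a tick $\epsilon$, which is 1 HKD on the platform that motivates their work. The tick appears in their best response analysis, where a user with a large order gives up one tick to escape rationing. We call this *jumping*. Their equilibrium proof then lets $\epsilon\to0$, and jumping disappears.

With a positive tick, however, there is typically no admissible price at which supply equals demand. Somebody must be rationed, and equal sharing puts the whole shortage on the largest orders. When those orders jump, the shortage passes to the next largest. This raises three questions:

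- Does this process stop, so that an equilibrium with trade exists?
- How much of the volume jumps when the tick is small?
- Can another way of breaking ties restore a single price?

### 1.2 Contributions

We answer these questions for pure Nash equilibria (NE), holding the fee and the set of subscribers fixed.

- *A sharp fee threshold for existence.* If $\theta\ge\epsilon$, equal sharing yields an NE with trade in every finite market that has gains from trade at some grid price. For each $\theta<\epsilon$, on any grid of at least 60 ticks, some five-user market has none (Theorem 1).
- *A half-volume law.* Consider large i.i.d. markets with a fixed positive fee and a vanishing tick, where sizes have densities and are independent of values. If $I\epsilon\gg\log I$, the jumping share is a tent function of the position of the clearing price between two ticks. If also $\epsilon\ll I^{-1/2}$, it is asymptotically uniform on $[0,1]$ (Theorem 2).
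- *More jumping on very fine grids.* In the same markets, if $I\epsilon\ll1/\log I$, the share has a different limit law, with mean strictly above one half (Theorem 3).
- *The role of tie-breaking.* Both laws apply to every NE with trade under every parametric sharing rule, a class that includes equal and proportional sharing. In contrast, for uniform values and $(\log I)/I\ll\epsilon\ll I^{-1/2}$, serving ties in random order admits a single-price NE with probability tending to one (Proposition 2).

### 1.3 Related Literature on Trading with Discrete Prices

Other studies of data trading address bidding and matching [2] and rollover [3]. With continuous prices, Dubey [4] and Simon [5] relate the equilibria of price-quantity games to competitive outcomes. Dixon [6] and De Francesco [7] study pure equilibria on a price grid when only sellers are strategic. Derchu *et al.* [8] use fees to restore equilibrium in a different auction model, with imperfectly informed traders.

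The closest result on grids is due to Galgana and Golrezaei [9]. They treat a one-sided pay-as-bid auction with fixed supply and a fixed tie-breaking order. They show that winning bids in a pure NE differ by at most one tick. They prove existence when removing any one bidder leaves the rounded clearing value unchanged. In our setting both sides are strategic, users choose their roles, and existence needs no such competitiveness condition. We also determine how the volume divides between the two prices, which to our knowledge has not been studied.

We borrow two ideas. Equal sharing is the uniform rule [10], and Bochet, Sakai, and Thomson [11] show that manipulating other rules leads to the uniform allocation. Step 3 of Appendix A is a version of this principle. Our existence proof uses the monotone best response iteration of Topkis [12].

Section 2 gives the model. Sections 3 and 4 treat finite and large markets. Section 5 evaluates an example, and Section 6 concludes. The proofs are in the appendices.

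## 2 System Model

**Table 1: Key Notation**

| Notation | Meaning |
|---|---|
| $\kappa,\ \theta,\ \epsilon$ | Overage price, operation fee, tick |
| $v_i,\ c_i$ | Value and cost of one GB to user $i$ |
| $s_i,\ b_i$ | Selling size and buying size |
| $S,\ D,\ Z$ | Supply, demand, excess supply |
| $A,\ B$ | Cumulative asks and bids submitted |
| $V,\ \tau$ | Volume and jumping share |

### 2.1 DTM Users

There are $I$ users. As in [1], user $i$ has quota $Q_i$. His demand is $d_{i,h}>Q_i$ with probability $p_i\in(0,1)$, and $d_{i,l}<Q_i$ otherwise. Usage above the quota costs $\kappa$ per GB. For $\theta\ge0$, put
$$v_i=\kappa p_i,\qquad c_i=v_i+\theta,\qquad s_i=Q_i-d_{i,l},\qquad b_i=d_{i,h}-Q_i .$$
We call $v_i$ and $c_i$ his *reservation prices*. All sizes $s_i,b_i$ lie in an interval $[\sigma_0,\sigma]$ with $\sigma_0>0$. Relative to not trading, his payoff from trading $r$ GB at price $\pi$ is
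$$(\pi-c_i)r-(\kappa-v_i)[r-s_i]^+\ \text{ as a seller},\qquad (v_i-\pi)r-v_i[r-b_i]^+\ \text{ as a buyer}.\tag{1}$$
Define
$$S(\pi)=\sum_{c_i<\pi}s_i,\qquad D(\pi)=\sum_{v_i>\pi}b_i,\qquad Z=S-D.$$

### 2.2 Mobile Data Trading Platform

Each user submits one ask or one bid. It consists of a price in $\Pi=\{0,\epsilon,\dots,\kappa\}$ and a quantity $q_i\ge0$, where zero means no order. Let $A(\pi)$ be the quantity asked at prices at most $\pi$, and $B(\pi)$ the quantity bid at prices at least $\pi$.

The platform executes the volume $V=\max_\pi\min\{A(\pi),B(\pi)\}$ on each side, in order of price. Equivalently, the asks at $\pi$ share $[B(\pi)-A(\pi-\epsilon)]^+$ and the bids at $\pi$ share $[A(\pi)-B(\pi+\epsilon)]^+$, in each case up to their total quantity. Each user trades at his own price, and the operator keeps the gap.

Under *equal sharing*, tied orders receive $r_i=\min\{q_i,\lambda\}$ for a common level $\lambda$. More generally, a *parametric rule* gives $r_i=\varphi(q_i,\omega)$ for a common $\omega\in[0,1]$, chosen to exhaust the shared amount. Here $\varphi$ is continuous and nondecreasing in $\omega$, with $\varphi(q,0)=0$ and $\varphi(q,1)=q$. These are Young's continuous, symmetric, and consistent rules [13].

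An order is *executed* if $r_i>0$, and *filled* if $r_i=q_i$. We use three elementary facts and their mirror images for bids.

- **(F1)** No executed ask exceeds an executed bid. All asks below an executed ask are filled.
- **(F2)** If $A(\pi)\le B(\pi)$, all asks at $\pi$ are filled. Since $A-B$ is nondecreasing, every unfilled bid is strictly below every unfilled ask.
- **(F3)** A user who can trade $r$ at some price can trade any smaller amount at that price, because his allocation is continuous in $q_i$ and vanishes at zero.

## 3 Finite Markets: Mobile Data Trading Game

### 3.1 Problem Formulation: Trading Equilibria

Users submit orders simultaneously, with complete information and payoffs (1). The empty order book is always an NE, so we exclude equilibria without trade.

**Definition 1.** A *trading NE* is a pure NE with $V>0$. Its *jumping share* $\tau$ is the operator's gap revenue divided by $\epsilon V$.

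### 3.2 Analysis: Structure of Equilibria

Given a price $P$, call user $i$ a *seller* if $c_i<P$ and a *buyer* if $v_i>P$. A seller has *margin* $u_i=P-c_i$ and size $z_i=s_i$. A buyer has margin $u_i=v_i-P$ and size $z_i=b_i$. Put
$$t_i=z_i\,[1-\epsilon/u_i]^+ .$$
When $u_i>\epsilon$, trading $t_i$ at $P$ is exactly as good as trading $z_i$ at a price one tick worse.

**Proposition 1.** *Suppose that no reservation price lies in $\Pi$. For every trading NE under a parametric rule, there are a price $P\in\Pi$ and levels $\lambda_s,\lambda_b\in[0,\sigma]$ with the following properties, where $\lambda$ denotes the level of the user's side.*

*(a) Only sellers and buyers trade. Each of them either waits, trading $\min\{z_i,\lambda\}$ at $P$, or jumps, trading $z_i$ at a price one tick worse for him.*

*(b) A jumper has $u_i>\epsilon$ and $t_i\ge\lambda$. Suppose a side has $n$ waiters, who trade $R$ in total. If one of them has $u_i>\epsilon$, then $R>0$ and $(1-\epsilon/u_i)\min\{z_i,R\}\le\lambda$. Every waiter satisfies*
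$$t_i\le\max\{\lambda,\ \sigma^2/(\sigma_0n)\}.\tag{2}$$

*(c) If one side has a jumper, every user on the other side has a filled order for $z_i$ at $P$.*

*(d) Every seller and buyer trades at least $(1-2\epsilon/u_i)\min\{z_i,V\}$.*

Appendix A contains the proof. By (a), $\tau=\tau_s+\tau_b$, where $\tau_s$ and $\tau_b$ are the fractions of $V$ sold and bought by jumpers. By (c), at most one of them is positive.

### 3.3 Analysis: Existence of Equilibria

**Theorem 1.** *(a) Suppose that $\theta\ge\epsilon$, and that $S(\pi)>0$ and $D(\pi)>0$ for some $\pi\in\Pi$. Then a trading NE exists under equal sharing.*

*(b) Suppose that $0\le\theta<\epsilon$ and $\kappa\ge60\epsilon$. Then there is a five-user market that has no trading NE under any parametric rule.*

Appendix B contains the proof, which finds the NE in (a) with at most $I$ price changes.

The reason for the threshold is as follows. Between two adjacent prices that bracket the clearing price, one user's move upward makes moving upward more attractive to everyone else. This complementarity breaks if some user wants to buy at the lower price and sell at the higher one. A fee of one tick rules out such a user.

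## 4 Large Markets: The Jumping Share

### 4.1 Model: User Population

Throughout this section we assume the following.

**Assumption 1.** The types $(v_i,s_i,b_i)$ are i.i.d. The value has distribution function $F$, with a continuous positive density $f$ on $[0,\kappa]$. The pair $(s_i,b_i)$ is independent of $v_i$, and each size has a bounded density on $[\sigma_0,\sigma]$. The fee $\theta\in(0,\kappa)$ is fixed, and $\epsilon\to0$ as $I\to\infty$.

Independence of sizes and values is also assumed in [1]. By Theorem 1, a trading NE exists under equal sharing with probability tending to one. For other parametric rules we do not claim existence, and our results describe whichever trading NE there are.

Let $m_s,m_b$ be the mean sizes. Let $\hat\pi\in(\theta,\kappa)$ solve $m_sF(\hat\pi-\theta)=m_b(1-F(\hat\pi))$. The slopes of supply, demand, and excess supply at $\hat\pi$ have magnitudes
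$$a_s=m_sf(\hat\pi-\theta),\qquad a_b=m_bf(\hat\pi),\qquad a=a_s+a_b .$$
Let $G_s(x)=\mathbb E[s\,\mathbf 1\{s>x\}]/m_s$ be the share of supply held in sizes above $x$. It is the tail function of the *size-biased* size $\tilde s$. Define $G_b$ and $\tilde b$ likewise.

The *marginal user* is the one at whose reservation price $\pi^*$ the step function $Z$ passes from negative to positive. He is on the selling side if $\pi^*$ is his cost, and on the buying side if it is his value. Let $z^*$ be his size on that side. Let $\rho\in(0,z^*)$ be the amount he must trade to balance the others' supply and demand at $\pi^*$.

**Lemma 1.** *With probability tending to one, there is a unique marginal user. Moreover:*

*(a) $\sqrt I(\pi^*-\hat\pi)$ converges in total variation to a nondegenerate normal law.*

*(b) He is on side $k\in\{s,b\}$ with limiting probability $a_k/a$. Given the side, $(z^*,\rho)$ converges in law to $(\tilde s,U\tilde s)$ or $(\tilde b,U\tilde b)$, respectively, where $U$ is independent and uniform on $[0,1]$.*

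*(c) If $I\Delta\to0$, then with probability tending to one no other reservation price is within $2\Delta$ of $\pi^*$.*

Below, $o(1)$ denotes an error that tends to zero in probability, **uniformly over all parametric rules and all their trading NE**.

**Lemma 2.** *With probability tending to one, in every trading NE each seller and buyer satisfies*
$$z_i-r_i\le2\epsilon\sigma/u_i .\tag{3}$$
*Moreover, $P=\hat\pi+o(1)$, and $\tau_k=G_k(\lambda_k)+o(1)$ for $k\in\{s,b\}$.*

Both lemmas are proved in Appendix C. Lemma 2 says that the jumpers are, up to a negligible set, the users whose size exceeds the level. It remains to find the level.

### 4.2 Analysis: Many Users per Tick

Let $T$ be the continuous function of period one given by
$$T(\gamma)=\min\Big\{\frac{a\gamma}{a_b},\ \frac{a(1-\gamma)}{a_s}\Big\},\qquad0\le\gamma\le1 .$$
It vanishes at the integers and reaches one at $\gamma=a_b/a$.

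**Theorem 2.** *Under Assumption 1, if $I\epsilon/\log I\to\infty$, then*
$$\tau=T(\pi^*/\epsilon)+o(1).$$
*If also $\epsilon\sqrt I\to0$, then $T(\pi^*/\epsilon)$ converges in law to the uniform distribution on $[0,1]$.*

Appendix D contains the proof. Rounding the price creates an imbalance of relative size only $O(\epsilon)$, yet a nonvanishing fraction of the volume jumps. In the second statement that fraction averages one half, whatever the distributions of values and sizes.

The cause is a cancellation. A seller of size $s>\lambda$ who waits loses $s-\lambda$ units. He accepts this when his margin is at most $\epsilon s/(s-\lambda)$. The shortage absorbed by sellers of this size is therefore proportional to $\epsilon s$, however small or large $s-\lambda$ is. Absorbing a given fraction of one tick's supply thus requires rationing size classes that hold the same fraction of *all* supply. Almost everyone in those classes jumps.

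### 4.3 Analysis: Many Ticks per User

**Theorem 3.** *Under Assumption 1, if $I\epsilon\log I\to0$, then*
$$\tau=G_k(\rho)+o(1),$$
*where $k$ is the side of the marginal user. The variable $G_k(\rho)$ converges in law to the mixture of $G_s(U\tilde s)$ and $G_b(U\tilde b)$ with weights $a_s/a$ and $a_b/a$. This mixture stochastically dominates the uniform law, and its mean is*
$$\frac12+\frac{a_s}{a}\,\frac{\mathbb E[\min\{s,s'\}^2]}{2m_s^2}+\frac{a_b}{a}\,\frac{\mathbb E[\min\{b,b'\}^2]}{2m_b^2},\tag{4}$$
*where primes denote independent copies.*

Appendix E contains the proof. Here a single, almost indifferent user absorbs nearly all of the shortage. No waiter on his side receives more than he does, so almost every user on that side who wants more has to jump.

### 4.4 Analysis: Benefit of Random Order

Suppose now that tied orders are served one at a time, in uniformly random order, and that users maximize expected payoffs.

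**Proposition 2.** *Under Assumption 1, suppose that values are uniform and $(\log I)/I\ll\epsilon\ll I^{-1/2}$. With probability tending to one, the random-order game has a trading NE in which all orders have the same price.*

Appendix F contains the proof. A lottery spreads the risk of rationing over the whole side. With uniform values, the risk is then too small to justify giving up a tick.

## 5 Performance Evaluation

We evaluate the formulas for uniform values and sizes uniform on $[1,2]$. Then $a_s=a_b$, $\hat\pi=(\kappa+\theta)/2$, and $T(\gamma)=2\operatorname{dist}(\gamma,\mathbb Z)$. Also $m_s=3/2$ and $\mathbb E[\min\{s,s'\}^2]=11/6$. Theorems 2 and 3, with Lemma 1(a), give Table 2.

**Table 2: Limiting Jumping Share**

| Tick | Jumping share |
|---|---|
| $I^{-1/2}\ll\epsilon\ll1$ | $2\operatorname{dist}\big(\tfrac{\kappa+\theta}{2\epsilon},\mathbb Z\big)+o(1)$ |
| $(\log I)/I\ll\epsilon\ll I^{-1/2}$ | Uniform on $[0,1]$, with mean $1/2$ |
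| $\epsilon\ll1/(I\log I)$ | Random, with mean $49/54$ |

On the finest grids, about 91% of the volume trades across a gap on average. The gap revenue per GB is $\epsilon\tau$, which does vanish with the tick. The single price of [1] thus approximates the price level well, even when most buyers and sellers trade at different prices.

## 6 Conclusion

We analyzed the data trading game with its smallest price unit in place. Under equal sharing, a fee of one tick guarantees a trading NE whenever there are gains from trade on the grid, and no smaller fee does so in general. Under Assumption 1, the limiting mean jumping share is one half for $(\log I)/I\ll\epsilon\ll I^{-1/2}$, and larger for $\epsilon\ll1/(I\log I)$.

Our limit laws do not cover $I\epsilon$ between the orders $1/\log I$ and $\log I$. Mixed equilibria, and the effect of the tick on operator selection, also remain open.

## Appendix A: Proof of Proposition 1

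**Step 1: Quantities.** Every user can secure payoff zero. So an executed ask exceeds its owner's cost, and an executed bid is below its owner's value. By (F1), all executed prices lie in $(0,\kappa)$. At such prices, (1) strictly decreases beyond the user's size. By (F3), nobody trades more than his size.

**Step 2: Prices.** Let $P_s\le P_b$ be the highest executed ask and the lowest executed bid. Let $\alpha$ be the lowest unfilled ask and $\beta$ the highest unfilled bid, with values $+\infty$ and $-\infty$ if there is none. Then $P_s\le\alpha$, $\beta\le P_b$, and $\beta<\alpha$.

At $\pi=\min\{\alpha-\epsilon,P_b\}$ we have $A(\pi)\le V\le B(\pi)$. An executed ask below $\pi$ could therefore be raised to $\pi$ and stay filled. With the mirror argument, this gives
$$\text{executed asks}\ge\min\{\alpha-\epsilon,P_b\},\qquad\text{executed bids}\le\max\{\beta+\epsilon,P_s\}.$$
There are three cases.

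- *Case 1: $\beta<P_s$.* All executed bids equal $P:=P_s$, and executed asks lie in $\{P-\epsilon,P\}$. If one of them is $P-\epsilon$, then $\alpha=P$.
- *Case 2: $\alpha>P_b$.* This is the mirror image of Case 1, and we omit it.
- *Case 3: $P_s\le\beta<\alpha\le P_b$.* Then $P_s\ge\alpha-\epsilon\ge\beta\ge P_s$. With $P:=\alpha$, all executed asks equal $\beta=P-\epsilon$ and all executed bids equal $P$.

In Cases 1 and 3, call the owners of executed asks at $P-\epsilon$ jumpers, and all other sellers and buyers waiters. By Step 1, only sellers sell and only buyers buy.

**Step 3: Copying an order.** Let $j$ have an executed ask at $P_s$. Let $i\ne j$ be a seller who currently sells $r_i\ge0$. We claim that by copying $j$'s order, $i$ obtains
$$y\ge\min\{r_j,(r_i+r_j)/2\}.\tag{5}$$
After the change, $B(P_s)\ge V$ still holds. So the amount available at $P_s$ is at least $r_i$ plus the amount that users other than $i$ previously sold at $P_s$. Users $i$ and $j$ now each receive $y$.

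If $y<r_j$, the parameter $\omega$ has fallen, so no other ask at $P_s$ receives more than before. Also $j$ is unfilled, so the entire available amount is distributed. Hence $2y\ge r_i+r_j$, which proves (5). The same argument applies to buyers at $P_b$.

Let $\lambda_s$ and $\lambda_b$ be the largest sale and the largest purchase at $P$, with $\lambda_s=0$ in Case 3. A waiter who trades less than $\min\{z_i,\lambda\}$ could improve by (5) and (F3). So waiters trade as stated in (a).

**Step 4: Jumpers.** Suppose there is a jumper. Then $\alpha=P$, so $A(P)>B(P)$. Since $\lambda_b>0$, every buyer has a bid at $P$. This bid is filled, and stays filled if slightly enlarged. Hence every buyer buys $b_i$, which proves (c).

We also have $B(P-\epsilon)>A(P-\epsilon)$. In Case 1 this holds because some ask at $P$ is executed. In Case 3 it holds because $\beta=P-\epsilon$. A jumper can thus slightly increase his sale, so he sells $s_i$. This completes (a).

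Step 1 gives $u_i>\epsilon$ for a jumper. By (5) and (F3), he could sell $\min\{s_i,\lambda_s\}$ at $P$; this is trivial in Case 3. Therefore $u_i\min\{s_i,\lambda_s\}\le(u_i-\epsilon)s_i$, which gives $\lambda_s\le t_i$.

**Step 5: Waiters.** The waiters of a side have $R=0$ only for the sellers in Case 3. There, a waiter with $u_i>\epsilon$ could profit by copying a jumper and using (F3). So all these waiters have $u_i\le\epsilon$ and $t_i=0$.

If $R>0$, a waiter with $u_i>\epsilon$ can order $\min\{z_i,R\}$ at a price one tick worse, and is filled by (F2). Hence $(u_i-\epsilon)\min\{z_i,R\}\le u_i\lambda$. This gives $t_i\le\max\{\lambda,\sigma\lambda/R\}$. Each waiter trades at least $\lambda\sigma_0/\sigma$, so $R\ge n\lambda\sigma_0/\sigma$. Inequality (2) follows, which completes (b).

Finally, a user with $u_i>2\epsilon$ can order $\min\{z_i,V\}$ at a price two ticks worse than $P$. He then has sole top priority and is filled. His equilibrium payoff is at most $u_ir_i$, which proves (d). For $u_i\le2\epsilon$, (d) is trivial. ∎

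## Appendix B: Proof of Theorem 1

**Part (a).** Let $h$ be the smallest positive grid price with $D(h)\le S(h)$. It exists because $D(\kappa)=0$. Put $\ell=h-\epsilon$. Then $S(\ell)\le D(\ell)$, by minimality or because $S(0)=0$.

Let each user with $c_i<h$ ask for the quantity $s_i$, and each user with $v_i>\ell$ bid for $b_i$. These two groups are disjoint because $\theta\ge\epsilon$. All other users abstain.

Fix the price of sellers with $c_i\ge\ell$ at $h$, and that of buyers with $v_i\le h$ at $\ell$. The remaining sellers and buyers are *free*, and choose between $\ell$ and $h$. For all such choices,
$$A(\ell)\le S(\ell)\le D(\ell)=B(\ell),\qquad B(h)\le D(h)\le S(h)=A(h).$$
So asks at $\ell$ and bids at $h$ are always filled.

Under equal sharing, a seller at $h$ whose quantity is at least $y>0$ sells at least $y$ if and only if
$$\sum_{j\text{ asks }h}\min\{q_j,y\}+A(\ell)\le B(h).\tag{6}$$
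The corresponding condition for a buyer at $\ell$ is
$$\sum_{j\text{ bids }\ell}\min\{q_j,y\}+B(h)\le A(\ell).\tag{7}$$
When another user moves from $\ell$ to $h$, (6) becomes weakly easier and (7) weakly harder to satisfy. Hence each free user's gain from choosing $h$ over $\ell$ is nondecreasing in the set of other users at $h$.

Start with all free users at $\ell$. While one of them strictly prefers $h$, move him there. Nobody ever wants to move back. After at most $I$ moves, no free user gains by switching between the two prices.

We check the remaining deviations. A deviator can sell only at prices at most $h$, and buy only at prices at least $\ell$. So abstainers cannot gain, and nobody gains by changing roles.

An ask at or below $\ell$ earns at most $s_i[\ell-c_i]^+$, which seller $i$ already secures. At $h$, condition (6) does not depend on his own quantity once it is at least $y$. So the quantity $s_i$ is optimal there. Buyers are symmetric, and the profile is an NE.

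Finally, take $\pi\in\Pi$ with $S(\pi),D(\pi)>0$. If $\pi\le\ell$ there is a free seller, and if $\pi\ge h$ there is a free buyer. A free user has positive payoff, so $V>0$.

**Part (b).** Rescale prices so that $\epsilon=1$, and put $\delta=(1-\theta)/2$. Take
$$(v_1,\dots,v_5)=(\delta,\ \delta,\ 30+\delta,\ 32+\delta,\ 59+\delta).$$
All sizes equal $1$, except that $b_4=5/4$. No reservation price is an integer, and $30<v_3\le c_3<31$. Suppose that a trading NE exists, and apply Proposition 1.

*Suppose $P\ge31$.* Users 1, 2, and 3 are sellers. Only users 4 and 5 can be buyers, so $V\le9/4$. By (d), users 1 and 2 each sell at least $0.9\min\{1,V\}>V/3$. If one of them waited, then by (a) each of the three sellers would sell at least as much as he does, which is impossible.

So both jump, and $V\ge2$. Users 4 and 5 are therefore both buyers, and by (c) they have filled bids for $5/4$ and $1$ at $P$. User 3 sells the remaining $1/4$ at $P$.

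Now let user 4 bid for one unit at $P-1$. He is filled, and earns $u_4+1$ instead of $5u_4/4$. This is a strict gain because $u_4\le3/2$.

*Suppose $P\le30$.* Users 3, 4, and 5 are buyers, and $V\le2$. By (d), user 5 buys at least $0.9\min\{1,V\}>V/3$, so as above he jumps. By (c), $V=2$.

User 4 cannot also jump, since $1+5/4>2$. He waits with $u_4>2$, so (b) gives $R>0$, and user 3 must wait too. Thus $R=1$ and $\lambda_b=1/2$. Now (b) requires $1-1/u_4\le1/2$, a contradiction. ∎

## Appendix C: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use Gnedenko's local limit theorem [14, Ch. VII]: for i.i.d. variables with a bounded density and finite variance, the density of the standardized sum converges uniformly to the normal density.

Fix $y$ and put $\pi=\hat\pi+y/\sqrt I$. Remove one user. Among the rest, let $N$ be the number of sellers at $\pi$, and let $D'$ be the demand. Then $N/I\to F(\hat\pi-\theta)>0$, and $N/I$ is below half this limit with exponentially small probability.

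Let $g_N$ be the density of a sum of $N$ selling sizes; these densities have a common bound. Apart from the event $N=0$, the remaining users' excess supply has density
$$g_{I,\pi}(x)=\mathbb E[g_N(x+D');\ N\ge1].$$
By the central limit theorem for bounded triangular arrays, $(Nm_s-D')/\sqrt I$ is asymptotically normal, with mean $ay$ and a variance that does not depend on $y$. Apply the local limit theorem to $g_N$ and take expectations. The two normal laws convolve, so for each fixed $x$,
$$\sqrt I\,g_{I,\pi}(x)\to\phi(ay),$$
where $\phi$ is a fixed centered normal density. The same formula gives $\sup_xg_{I,\pi}(x)=O(I^{-1/2})$ uniformly for $\pi$ near $\hat\pi$. This bound also holds with two users removed.

User $i$ is a marginal seller exactly when the others' excess supply at $c_i$ lies in $(-s_i,0)$. These events, and their analogues for buyers, are almost surely disjoint. Sum over $i$, and use the variables $y=\sqrt I(\pi^*-\hat\pi)$, $z=z^*$, and $\rho$. The selling side contributes the density
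$$\sqrt I\,f(\pi-\theta)\,g_1(z)\,g_{I,\pi}(-\rho)\,\mathbf 1\{0<\rho<z\}\ \longrightarrow\ f(\hat\pi-\theta)\,\phi(ay)\,g_1(z)\,\mathbf 1\{0<\rho<z\}.$$
The limit has mass $a_s/a$. The buying side likewise has limiting mass $a_b/a$. These masses sum to one, and the total mass before the limit is at most one. Scheffé's lemma therefore gives convergence in total variation. This proves the existence of the marginal user, (a), and (b).

For (c), restrict to $|y|\le L$. Suppose $i$ is marginal and $j\ne i$ has a reservation price within $2\Delta$ of $\pi^*$. Then the other $I-2$ users have excess supply in $[-2\sigma,2\sigma]$ at $\pi^*$. A union bound over $(i,j)$ gives probability at most
$$I^2\cdot O(L/\sqrt I)\cdot O(\Delta)\cdot O(1/\sqrt I)=O(LI\Delta)\to0 .$$
The marginal user's own second reservation price is at distance $\theta$. Now let $L\to\infty$ and use (a). ∎

**Proof of Lemma 2.** With probability tending to one, for every $P$, one side has at least a fixed positive fraction of all users with margin above $2\epsilon$. These users have $t_i\ge\sigma_0/2$. If more than $2\sigma^2/\sigma_0^2$ of them wait, (2) gives $\lambda\ge\sigma_0/2$. In either case, all but a bounded number of them trade at least $\sigma_0/2$. So $V\ge\sigma$, and Proposition 1(d) gives (3).

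Let $X_s$ and $X_b$ be the total shortfalls $\sum(z_i-r_i)$ of the two sides. Since $S(P)-X_s=V=D(P)-X_b$,
$$Z(P)=X_s-X_b .\tag{8}$$
Uniformly in $P$, only $o(I)$ users have margin below $\sqrt\epsilon$. By (3), each of the others has shortfall at most $2\sigma\sqrt\epsilon$. Hence $X_s+X_b=o(I)$.

The function $Z/I$ converges uniformly to a continuous, strictly increasing function that vanishes at $\hat\pi$. So $P=\hat\pi+o(1)$ and $V/I=m_sF(\hat\pi-\theta)+o(1)$.

Every jumping seller has $s_i>t_i\ge\lambda_s$. Conversely, by (3), every seller with $u_i\ge\sqrt\epsilon$ and $s_i>\lambda_s+2\sigma\sqrt\epsilon$ jumps. The law of large numbers for $\sum s_i\mathbf 1\{c_i<P,\ s_i>\lambda\}$ holds uniformly in $(P,\lambda)$, and $G_s$ is Lipschitz. So jumpers sell
$$Im_sF(\hat\pi-\theta)\,G_s(\lambda_s)+o(I).$$
Dividing by $V$ gives the claim for sellers. Buyers are symmetric. ∎

## Appendix D: Proof of Theorem 2

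By Lemmas 1 and 2, we may restrict $P$ and $\pi^*$ to a deterministic interval that shrinks to $\hat\pi$.

**Step 1: The shortage that waiters accept.** For a grid price $P$ and $y\ge0$, define
$$Y(P,y)=\sum_{c_i<P}[s_i-y]^+\,\mathbf 1\{t_i\le y\}.$$
For $s_i>y$, the condition $t_i\le y$ is equivalent to $u_i\le\epsilon s_i/(s_i-y)$. Given $s_i=s>y$, the mean contribution of user $i$ is therefore
$$(s-y)\,\Pr\Big(0<P-c_i\le\frac{\epsilon s}{s-y}\Big).$$
This is always at most $\epsilon\sigma\max f$. For $s>y+\sqrt\epsilon$, it equals $\epsilon s\,(f(\hat\pi-\theta)+o(1))$ uniformly. Sizes in $(y,y+\sqrt\epsilon]$ have probability $O(\sqrt\epsilon)$. Hence $\mathbb EY(P,y)=I\epsilon\,(a_sG_s(y)+o(1))$.

The contributions are independent, lie in $[0,\sigma]$, and have variance $O(\epsilon)$. By Bernstein's inequality, for fixed $\eta>0$, a deviation of $\eta I\epsilon$ has probability at most $2e^{-c_\eta I\epsilon}$ with $c_\eta>0$. There are $O(\epsilon^{-3})=O(I^3)$ pairs $(P,y)$ with $y\in\epsilon^2\mathbb Z\cap[0,\sigma+1]$. Since $I\epsilon/\log I\to\infty$, we have, simultaneously for these pairs,
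$$Y(P,y)=I\epsilon\,(a_sG_s(y)+o(1)).\tag{9}$$

**Step 2: The equilibrium shortage.** Let $y$ be the largest multiple of $\epsilon^2$ strictly below $\lambda_s$, or zero if $\lambda_s=0$. By Proposition 1(b), all sellers with $t_i\le y$ wait. So $X_s\ge Y(P,y)-I\epsilon^2$.

For the upper bound, note that at least $Y(P,0)/\sigma$ sellers wait. By (9), $\delta:=\sigma^2/(\sigma_0n)=o(1)$. Now let $y$ be the smallest multiple of $\epsilon^2$ that is at least $\max\{\lambda_s,\delta\}$. By (2), all waiting sellers have $t_i\le y$.

If $\lambda_s\ge\delta$, then $X_s\le Y(P,y)+I\epsilon^2$. If $\lambda_s<\delta$, then $y=o(1)$, so $G_s(y)=G_s(\lambda_s)=1$ and $X_s\le Y(P,y)\,\sigma_0/(\sigma_0-y)$.

The same bounds hold for buyers. With (9) and Lemma 2, they give
$$X_s=I\epsilon\,(a_s\tau_s+o(1)),\qquad X_b=I\epsilon\,(a_b\tau_b+o(1)).\tag{10}$$

**Step 3: Market balance.** Fix an integer $K$, and divide the prices near $\hat\pi$ into intervals of length $\epsilon/K$. By the same Bernstein bound, the increment of $Z$ on each interval is $(a+o(1))I\epsilon/K$, simultaneously. The function $Z$ is monotone, $|Z(\pi^*)|\le\sigma$, and $K$ is arbitrary. Hence
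$$Z(P)=(a+o(1))\,I(P-\pi^*)+o(I\epsilon).\tag{11}$$
Equations (8), (10), and (11) yield
$$\frac{\pi^*}{\epsilon}=\frac P\epsilon+\frac{a_b\tau_b-a_s\tau_s}{a}+o(1).$$
Here $P/\epsilon$ is an integer, and at most one of $\tau_s,\tau_b$ is positive. For $x\in[0,1]$ we have $T(a_bx/a)=T(-a_sx/a)=x$. Since $T$ is Lipschitz, $T(\pi^*/\epsilon)=\tau+o(1)$.

**Step 4: The limit law.** Suppose $\epsilon\sqrt I\to0$. By Lemma 1(a) and the Riemann–Lebesgue lemma, every nonconstant Fourier coefficient of the law of $\pi^*/\epsilon$ modulo one tends to zero. So this law converges to the uniform law. For uniform $\gamma$ and $x\in[0,1]$,
$$\Pr(T(\gamma)\le x)=xa_b/a+xa_s/a=x.\qquad∎$$

## Appendix E: Proof of Theorem 3

Choose $\Delta$ with $\epsilon\log I\ll\Delta\ll1/I$. By a Chernoff bound, with probability tending to one every interval of length $(\log I)/I$ contains $O(\log I)$ reservation prices. Sum (3) over consecutive such intervals, moving away from $P$. The users with margin at least $\Delta$ then have total shortfall
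$$O\Big(\frac{\epsilon\log I}{\Delta}\Big)+O\Big(\epsilon I\sum_{1\le j\le\kappa I}\frac1j\Big)=o(1).\tag{12}$$

Suppose the marginal user is on the selling side; the other case is symmetric. Let $S^*$ and $D^*=S^*+\rho$ be the other users' supply and demand at $\pi^*$. By Lemma 1(b), both $\rho$ and $z^*-\rho$ are bounded away from zero in probability.

If $P\ge\pi^*+\Delta$, then (12) gives $V\ge S^*+z^*-o(1)>D^*\ge D(P)$, which is impossible. If $P\le\pi^*-\Delta$, then $V\ge D^*-o(1)>S^*\ge S(P)$, which is also impossible.

So $|P-\pi^*|<\Delta$. By Lemma 1(c), the other sellers and buyers are the same at $P$ as at $\pi^*$, and all have margin at least $\Delta$. By (12), the marginal user sells $\rho+o(1)$. This is strictly between zero and $z^*$, so he waits and $\lambda_s=\rho+o(1)$. Lemma 2 gives $\tau_s=G_s(\rho)+o(1)$.

The function $G_s$ is the continuous tail function of $\tilde s$, so $G_s(\tilde s)$ is uniform. Since $G_s(U\tilde s)\ge G_s(\tilde s)$, the limit law dominates the uniform law. In particular, $\tau_s>0$ with probability tending to one, and then $\tau_b=0$.

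Finally, $U\tilde s$ has density $\Pr(s'>r)/m_s$ for $r>0$. Therefore
$$\mathbb E\,G_s(U\tilde s)=\frac{\mathbb E[s\min\{s,s'\}]}{m_s^2}=\frac{\mathbb E[(s+s')\min\{s,s'\}]}{2m_s^2}.$$
The identity $(s+s')\min\{s,s'\}=ss'+\min\{s,s'\}^2$ now gives (4). ∎

## Appendix F: Proof of Proposition 2

Fix $\eta\in(0,1)$. By Theorem 2, the event $T(\pi^*/\epsilon)\le1-\eta$ has limiting probability $1-\eta$. Work on this event. Suppose that $\pi^*/\epsilon$ lies on the decreasing branch of $T$; the other case is symmetric.

Let $P$ be the grid price just above $\pi^*$. Equation (11) concerns only the types, and gives
$$0\le Z(P)\le(1-\eta+o(1))\,I\epsilon\,m_s/\kappa .$$
Let all sellers and buyers order their sizes at $P$, and let the other users abstain. All buyers are filled. There are $n=(1+o(1))I(\hat\pi-\theta)/\kappa$ sellers, with average size $m_s+o(1)$.

Put $k=\lceil(1-\eta/2)I\epsilon/\kappa\rceil$. A seller is filled if he is not among the last $k$ in the random order and those $k$ have total size at least $Z(P)$. Hoeffding's inequality holds for sampling without replacement [15]. So the second condition fails with probability at most $e^{-cI\epsilon}=o(\epsilon)$, for some $c>0$. Seller $i$ is therefore unfilled with probability at most
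$$\frac kn+o(\epsilon)\le\frac{\epsilon}{P-\theta}\le\frac{\epsilon}{u_i}.$$

His expected payoff is thus at least $[u_i-\epsilon]^+s_i$, the most that a lower ask can earn. A higher ask earns nothing. His own quantity does not affect what remains when his turn comes, so $s_i$ is optimal at $P$.

Buyers already receive their full sizes at the lowest price at which they can buy. Nobody gains by entering or changing roles. The profile is therefore a trading NE. Letting $\eta\to0$ completes the proof. ∎
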